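# The Identifying Depth of Binary Expansion Tests with Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary expansion randomized ensemble test measures the dependence between two random vectors through the first $d$ bits of their one-dimensional projections, averaged over all directions. We ask whether the directions can make up for the discarded bits, so that a fixed depth characterizes independence. The answer depends on the marginal distributions, and it changes between dimensions two and three. If one vector has a density in dimension at most two, no depth suffices, and the measure can vanish even when the other vector is a function of it. In dimension three or more, a single bit suffices for a dense $G_\delta$ set of marginal densities. This set contains smooth densities that vanish only on a hyperplane, whereas no depth suffices for a continuous density that is positive everywhere. For uniform distributions on spheres in three or more dimensions, exactly two bits are needed. We also show that the same depth governs the consistency of the associated test.

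## 1 Introduction

A common way to test the independence of two random vectors is to test the independence of their linear projections. This approach rests on the theorem of Cramér and Wold (1936). Measures of dependence built in this way include those of Zhu et al. (2017), Kim et al. (2020), Goldfeld and Greenewald (2021) and Bergsma and Dassios (2026). Each of them characterizes independence by using the entire distribution of each pair of projections.

The binary expansion testing of Zhang (2019), developed further by Zhang et al. (2021), deliberately uses less. It keeps only the first $d$ binary digits of each variable on the uniform scale, which makes the test fast and its rejections interpretable. Lee et al. (2019) combined this truncation with random projections in the binary expansion randomized ensemble test (BERET). They showed that their measure $\mathcal B_d(X,Y)$ is zero exactly when the truncated projections are independent in every pair of directions, and they proved consistency against alternatives that violate this condition.

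This leaves a natural question. When does $\mathcal B_d(X,Y)=0$, at a fixed depth, imply that $X$ and $Y$ are independent? For scalar variables it clearly does not. For vectors, however, every direction brings new bits, and there are infinitely many directions. A count of dimensions still suggests a negative answer. The half-spaces used at depth $d$ form finitely many families with $p-1$ parameters, while a function on $\mathbb R^p$ has $p$ variables.

We show that this count is correct in the plane and generically wrong in every higher dimension. To each marginal distribution we attach an *identifying depth*, and $\mathcal B_d$ characterizes independence exactly when $d$ reaches the identifying depths of both marginals. The identifying depth is infinite for every density on $\mathbb R^2$, and for every positive continuous density in any dimension. In contrast, for $p\ge3$ it equals one for a Baire-generic density on any open convex subset of $\mathbb R^p$. For such marginals, $X$ and $Y$ are independent as soon as the median correlation of Blomqvist (1950) vanishes for all pairs of projections. An explicit case of finite depth is the uniform distribution on the unit sphere of $\mathbb R^p$, whose identifying depth is two for all $p\geq 3$.

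The closest earlier results are of three kinds. Sharp forms of the Cramér–Wold theorem, such as those of Rényi (1952) and Cuesta-Albertos et al. (2007), use fewer directions but keep all quantile levels. Kong and Mizera (2012) study directional quantiles through their envelopes, the halfspace depth regions, and Nagy (2021) shows that these regions need not determine a distribution. On the sphere, Ungar (1954) and Schneider (1970) show that caps of one size determine a function unless their height is a zero of a Gegenbauer polynomial. Bilyk et al. (2023, Example 3) verify that the quarter cap of the sphere in $\mathbb R^3$ is not exceptional. We extend this to every dyadic cap other than the hemisphere, for all $p\geq3$. To our knowledge, no absolutely continuous marginals were previously known for which finitely many quantile levels of linear projections characterize independence.

Section 2 defines the identifying depth and states the results. Section 3 gives two examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

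## 2 Main Results

### 2.1 The Binary Expansion Measure of Dependence

We follow the notation of Lee et al. (2019). Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have distributions $\mu$ and $\nu$. If the coordinates are standardized before projection, $\mu$ and $\nu$ denote the distributions after standardization. We assume throughout that they are *regular*, meaning that every hyperplane has probability zero.

Let $S_p$ be the unit sphere of $\mathbb R^p$. For $s\in S_p$ and $t\in S_q$, the variables $U^s=F_{s^TX}(s^TX)$ and $V^t=F_{t^TY}(t^TY)$ are uniform on $[0,1]$. Code their first $d$ binary digits as signs. For nonzero $\mathbf a,\mathbf b\in\{0,1\}^d$, let $\dot A^s_{\mathbf a}$ and $\dot B^t_{\mathbf b}$ be the products of the signs selected by $\mathbf a$ and $\mathbf b$. The population measure behind the BERET is

$$
\mathcal B_d(X,Y)=\frac1{(2^d-1)^2}\int_{S_q}\int_{S_p}\sum_{\mathbf a,\mathbf b\ne\mathbf 0}\big\{E(\dot A^s_{\mathbf a}\dot B^t_{\mathbf b})\big\}^2\,ds\,dt,
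$$

where $ds$ and $dt$ are the uniform probability measures.

Write $H_{s,u}=\{x:s^Tx\le u\}$ for $s\neq0$. Let $\mathcal H_d(\mu)$ be the collection of these half-spaces whose $\mu$-probability is $k/2^d$ for some integer $0<k<2^d$.

**Definition.** A bounded measurable function $f$ is *hidden at depth $d$* for $\mu$ if

$$
\int f\,d\mu=0\qquad\text{and}\qquad\int_Hf\,d\mu=0\quad\text{for all }H\in\mathcal H_d(\mu).
$$

The *identifying depth* $d^*(\mu)$ is the least $d\ge1$ at which every hidden function is zero $\mu$-almost everywhere. If there is no such $d$, then $d^*(\mu)=\infty$.

Our first theorem reduces the question to the study of $d^*$.

**Theorem 1.** *Let $\mu$ and $\nu$ be regular.*

(i) *$\mathcal B_d(X,Y)=0$ if and only if $\Pr(X\in H,Y\in G)=\mu(H)\nu(G)$ for all $H\in\mathcal H_d(\mu)$ and $G\in\mathcal H_d(\nu)$.*

(ii) *The product $\mu\otimes\nu$ is the only joint distribution with marginals $\mu,\nu$ and $\mathcal B_d(X,Y)=0$ if and only if $d\ge\max\{d^*(\mu),d^*(\nu)\}$.*

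### 2.2 Marginals for Which No Depth Suffices

**Theorem 2.** *Let $\mu$ have a density $\rho$ on $\mathbb R^p$.*

(i) *If $p\le2$, then $d^*(\mu)=\infty$. Moreover, for every $d$ and every regular $\nu$ there is a Borel map $\psi$ such that $\psi(X)\sim\nu$ and $\mathcal B_d(X,\psi(X))=0$.*

(ii) *In any dimension, $d^*(\mu)=\infty$ if $\rho$ is continuous and positive everywhere. The same holds if $\rho$ is symmetric about a point and bounded away from zero near that point.*

Part (i) requires no smoothness, moment or support condition. Its proof shows that almost every point of the plane is crossed only finitely many times by a rotating quantile line. On a suitable set, all the indicators used at depth $d$ are then additive functions of finitely many coordinates, and such functions are never dense.

### 2.3 Marginals for Which One Bit Suffices

In higher dimensions the generic behavior is the opposite. For an open set $D\subset\mathbb R^p$, let $\mathcal P(D)$ be the set of probability densities that vanish outside $D$. It is a complete metric space under the $L^1$ distance. The next theorem is our main result.

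**Theorem 3.** *Let $p\ge3$.*

(i) *For every nonempty open convex set $D\subset\mathbb R^p$, bounded or not, the densities with $d^*=1$ form a dense $G_\delta$ subset of $\mathcal P(D)$.*

(ii) *Every density on $\mathbb R^p$ is an $L^1$ limit of bounded $C^\infty$ densities that are positive outside one hyperplane and have $d^*=1$.*

By part (i), the phenomenon does not depend on heavy tails, since it is generic on the unit cube. By part (ii), it does not depend on roughness. Theorem 2 shows that $p\geq3$ is necessary and that the densities in part (ii) cannot be made positive everywhere.

The idea of the proof is to move a small amount of probability into a distant cluster. A negligible tilt of a hyperplane through the cluster changes the fraction of the cluster on each side. Hyperplanes that only nearly halve the remaining probability can therefore be made to halve the whole. In this way a small patch of directions supplies an open set of hyperplanes for the projection of the distribution onto $\mathbb R^{p-1}$. When $p-1\ge2$, a support theorem shows that such a set can determine every function on $\mathbb R^{p-1}$. Baire's theorem then combines countably many of these projections.

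### 2.4 Uniform Marginals on Spheres

The densities in Theorem 3 come from a category argument. Spheres provide an explicit example of finite identifying depth.

**Theorem 4.** *Let $\mu$ be uniform on $S_p$.*

(i) *Let $p\geq3$, and let $\gamma\in(0,1)\setminus\{1/2\}$ be rational, with even denominator in lowest terms. If $f\in L^2(\mu)$ has integral zero over every cap of probability $\gamma$, then $f=0$.*

(ii) *$d^*(\mu)=2$ if $p\ge3$, and $d^*(\mu)=\infty$ if $p=2$.*

The parity condition, which binary expansions meet automatically, cannot be dropped. For $p=7$, every spherical harmonic of degree three has integral zero over every cap of probability $17/81$.

### 2.5 Consistency of the Test

Consider a sample of size $n$ and $m$ independent uniform pairs of directions $(s_j,t_j)$. With known marginals, the depth-$d$ statistic of Lee et al. (2019) is

$$
\zeta^m_{n,d}=\frac1m\sum_{j=1}^m\ \sum_{\mathbf a,\mathbf b\neq\mathbf 0}\frac1n\Big(\sum_{i=1}^n\dot A^{s_j}_{\mathbf a,i}\dot B^{t_j}_{\mathbf b,i}\Big)^2 .
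$$

**Theorem 5.** *Fix regular marginals $\mu,\nu$, a depth $d$ and a level $\alpha\in(0,1)$. Reject independence when $\zeta^m_{n,d}$ exceeds its $1-\alpha$ quantile under $\mu\otimes\nu$, and let $m,n\to\infty$.*

(i) *If $d\ge\max\{d^*(\mu),d^*(\nu)\}$, the power tends to one against every dependent distribution with these marginals.*

(ii) *Otherwise, for every $\delta>0$ there is a fixed dependent distribution with these marginals against which the limiting power is less than $\alpha+\delta$.*

The BERET also includes the distance correlation test of Székely et al. (2007), which was added to improve power against linear relationships. Theorems 2 and 5 give that component a second role. For the marginals in Theorem 2, the binary expansion statistics alone do not yield a consistent test at any fixed depth.

## 3 Examples

### 3.1 Normal Marginals

Let $p,q\ge3$. By Theorem 2(ii), at every depth there are dependent standard normal vectors with $\mathcal B_d(X,Y)=0$. By Theorem 3(ii), there are smooth marginals, arbitrarily close to the normal ones in total variation, for which $\mathcal B_1(X,Y)=0$ forces independence. More generally, the densities with $d^*=1$ and those with $d^*=\infty$ are both dense in $\mathcal P(\mathbb R^p)$. Consequently, no test of one class against the other can have power above its level at any sample size.

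### 3.2 Uniform Marginals on the Square

Let $X$ and $Y$ each be uniform on $(0,1)^2$. This is the distribution of $X$ in three of the multivariate simulations of Lee et al. (2019). By Theorem 2(i), at any given depth $Y$ can be a function of $X$ while $\mathcal B_d(X,Y)=0$. Now apply the equal-area map

$$
\Lambda(x)=\Big(2\sqrt{x_1(1-x_1)}\cos2\pi x_2,\ \ 2\sqrt{x_1(1-x_1)}\sin2\pi x_2,\ \ 2x_1-1\Big).
$$

It is one-to-one and carries the uniform distribution on the square to the uniform distribution on $S_3$. By Theorems 1 and 4, $X$ and $Y$ are independent if and only if $\mathcal B_2(\Lambda(X),\Lambda(Y))=0$. After this change of variables, nine symmetry statistics per pair of directions give a test that is consistent against every dependent alternative with these marginals.

## 4 Conclusion

Whether random projections can replace depth in a binary expansion test is decided by the marginal distributions. They never can for a density in the plane or for a positive continuous density. In dimension three or more, they reduce the required depth to one for generic densities and to two for uniform distributions on spheres.

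These results concern identification and give no rates. Genericity in Theorem 3 is topological, and Theorem 2(ii) shows that many familiar models lie in the exceptional set. Theorem 5 treats known marginals, and we have not analyzed the version with ranks and permutations. We also do not know whether $d^*$ is infinite for every log-concave density when $p\geq 3$, or which finite values above two it can take.

## Appendix: Proofs

### A.1 Proof of Theorem 1

(i) Fix $s$. The variables $\dot A^s_{\mathbf a}$, $\mathbf a\ne\mathbf 0$, span the mean-zero functions of the first $d$ digits of $U^s$. So do the variables $1\{U^s\le k/2^d\}-k/2^d$, $0<k<2^d$. Hence $\mathcal B_d=0$ if and only if, for almost all $(s,t)$,

$$
\Pr(U^s\le k/2^d,\ V^t\le l/2^d)=kl/4^d\qquad(0<k,l<2^d).
$$

By regularity and dominated convergence, $U^s=\mu\{x:s^T(x-X)\le0\}$ is continuous in $s$, and similarly for $V^t$. These variables have no atoms, so the left side is continuous in $(s,t)$. We may therefore replace "almost all" by "all". Finally, if $\mu(H_{s,u})=k/2^d$, then the events $\{U^s\le k/2^d\}$ and $\{X\in H_{s,u}\}$ agree almost surely.

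(ii) Suppose that $d\ge\max\{d^*(\mu),d^*(\nu)\}$ and $\mathcal B_d=0$. For $G\in\mathcal H_d(\nu)$, part (i) shows that $\Pr(Y\in G\mid X=x)-\nu(G)$ is hidden for $\mu$, so it is zero. Thus $\Pr(X\in C,Y\in G)=\mu(C)\nu(G)$ for every Borel set $C$. This says that $\Pr(X\in C\mid Y=y)-\mu(C)$ is hidden for $\nu$, so it is zero as well. Hence $X$ and $Y$ are independent.

Conversely, suppose without loss of generality that $d<d^*(\mu)$. Choose a nonzero hidden $f$ and a nonzero $g\in L^\infty(\nu)$ with $\int g\,d\nu=0$, both bounded by one. For $0<\eta\le1$, the distribution

$$
dP_\eta=\{1+\eta f(x)g(y)\}\,d\mu(x)\,d\nu(y)\tag{1}
$$

is dependent and has marginals $\mu$ and $\nu$. By part (i), it has $\mathcal B_d=0$. ∎

### A.2 Proof of Theorem 2

Two lemmas are needed for the planar case. The first is a measurable relative of the theorem of Vitushkin and Henkin (1967) on linear superpositions. Its compactness argument is familiar from additive models (Breiman and Friedman, 1985). See also Boman (1984) on closed sums of ridge functions.

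**Lemma A.1.** *Let $\lambda$ be a nonzero finite measure, and let $\phi_0,\dots,\phi_k$, $k\ge1$, be real measurable functions. Suppose that for all $i\ne j$ the image of $\lambda$ under $(\phi_i,\phi_j)$ has a Lebesgue density. Then there is a nonzero $f\in L^\infty(\lambda)$ such that $\int f\,h(\phi_i)\,d\lambda=0$ for $1\le i\le k$ and all bounded Borel $h$.*

*Proof.* Restrict $\lambda$ to the set where every $|\phi_i|$, and every pair density evaluated at $(\phi_i,\phi_j)$, is at most $M$. This set has positive measure for large $M$. After this restriction, or any further one, all pair densities are bounded by $M$.

We next bound the one-dimensional densities from below. Fix $\kappa>0$ and cycle through $i=0,\dots,k$ indefinitely. At each step, let $N$ be the set where the current density of $\phi_i$ lies in $(0,\kappa)$, and delete $\phi_i^{-1}(N)$. For a given $i$, the successive sets $N$ are essentially disjoint subsets of $[-M,M]$. The total mass deleted is therefore at most $2M(k+1)\kappa$. For small $\kappa$, the remaining set $E$ has positive measure. The density $m_i$ of $\phi_i$ on $E$ is a decreasing limit of functions with values in $\{0\}\cup[\kappa,\infty)$, so it also takes its values there.

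Let $L_i\subset L^2(E,\lambda)$ be the subspace of functions of $\phi_i$, with orthogonal projection $P_i$. Let $m_{ij}$ be the pair densities on $E$. For $i\neq j$, the operator $P_iP_j$ has the integral kernel

$$
\frac{m_{ij}\{\phi_i(z),\phi_j(z')\}}{m_i\{\phi_i(z)\}\,m_j\{\phi_j(z')\}}\le\frac M{\kappa^2}.
$$

It is therefore compact and maps $L^2$ into $L^\infty$.

Define $\Sigma:L_1\oplus\dots\oplus L_k\to L^2(E,\lambda)$ by summation. Then $\Sigma^*\Sigma$ is the identity plus a compact operator. It follows that the range $L$ of $\Sigma$ is closed and that $\Sigma$ has a bounded right inverse on $L$. Since $P_0\Sigma$ is compact, the restriction of $P_0$ to $L$ is compact. But $P_0$ is the identity on the infinite-dimensional space $L_0$, so $L_0\not\subset L$. As $L$ is closed, there is a bounded $g\in L_0\setminus L$.

Write the projection of $g$ onto $L$ as $g_1+\dots+g_k$ with $g_i\in L_i$, and put $f=g-\sum_i g_i$. Then $f\ne0$ and $P_if=0$ for $i\geq1$. The last equation reads

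$$
g_i=P_iP_0g-\sum_{j\ge1,\,j\ne i}P_iP_jg_j,
$$

so each $g_i$ is bounded, and hence so is $f$. Extend $f$ by zero outside $E$. ∎

The second lemma supplies the functions $\phi_i$. Identity (2) in its proof is a continuous form of the monotonicity used to count halving lines (Lovász, 1971; Dey, 1998).

**Lemma A.2.** *Let $\mu$ have a density $\rho$ on $\mathbb R^2$. For every $d$ and every Borel set $E_0$ with $\mu(E_0)>0$, there is a nonzero function that is hidden at depth $d$ and vanishes outside $E_0$.*

*Proof.* For a level $\gamma=k/2^d\in(0,1)$, consider the family

$$
H_a=\{z:z_2-az_1\le Q(a)\},\qquad -1\le a\le1,
$$

where $Q(a)$ is the smallest number for which $\mu(H_a)=\gamma$. Consider also the family obtained by exchanging the roles of $z_1$ and $z_2$. This gives $2(2^d-1)$ families. Up to a null set, every member of $\mathcal H_d(\mu)$ is a member of one of these families or the complement of such a member. In Steps 1 and 2 we fix one family.

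*Step 1: two estimates.* For $I=[a,b]$ with $a<b$, let $W_I=H_a\triangle H_b$. Let $c_I$ be the first coordinate of the point where the two boundary lines meet. Then $1_{H_b}-1_{H_a}=\operatorname{sgn}(z_1-c_I)1_{W_I}$, and this function has integral zero. Hence, for bounded nondecreasing $\varphi$,

$$
\int\varphi(z_1)(1_{H_b}-1_{H_a})\,d\mu=\int_{W_I}|\varphi(z_1)-\varphi(c_I)|\,d\mu.\tag{2}
$$

Put $K_R=[-R,R]^2$ and $\tau(R)=1-\mu(K_R)$. Take $\varphi(x)=\operatorname{sgn}(x)1\{|x|>R\}$ and sum (2) over any finite partition of $[-1,1]$ into intervals. The left side telescopes to a number that is at most $\tau(R)$. Therefore

$$
\sum_{I:\,|c_I|>R}\mu(W_I\cap K_R)\le\tau(R).\tag{3}
$$

For the other intervals,

$$
|c_I|\le R\quad\Longrightarrow\quad W_I\cap K_R\subset\{z\in K_R:|z_2-az_1-Q(a)|\le2R|I|\},\tag{4}
$$

and the last set has area at most $8R^2|I|$. By (3), (4) and absolute continuity,

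$$
\mu(W_I)\to0\quad\text{uniformly as }|I|\to0.\tag{5}
$$

*Step 2: crossing parameters.* Partition $[-1,1]$ into closed dyadic intervals of length $2^{-r}$, and let $N_r(z)=\sum_I1_{W_I}(z)$. If $I$ has halves $I_1$ and $I_2$, then $W_I=W_{I_1}\triangle W_{I_2}$. So $N_r$ is nondecreasing in $r$. By (3) and (4),

$$
\int_{K_R\cap\{\rho\le R\}}N_r\,d\mu\le\tau(R)+16R^3 .
$$

Thus, for $\mu$-almost every $z$, the integer $N_r(z)$ is eventually equal to some $N(z)<\infty$. From that stage on, the intervals with $z\in W_I$ form $N(z)$ nested sequences. We call their limits $a_1(z)\le\dots\le a_{N(z)}(z)$ the *crossing parameters* of $z$. They are measurable functions of $z$.

By (5) and Fatou's lemma, any fixed number is a crossing parameter only on a null set. So, almost everywhere, no crossing parameter is a dyadic rational. The parameters are then distinct, since two different nested sequences can share only a dyadic limit. For dyadic $a$, the indicators $1_{H_a}(z)$ and $1_{H_{-1}}(z)$ differ exactly when an odd number of crossing parameters lie below $a$. On a set where $N$ and $1_{H_{-1}}$ are constant, this gives

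$$
1_{H_a}=\text{constant}\pm\sum_{i=1}^N(-1)^i\,1\{a_i<a\}\qquad(a\text{ dyadic}).\tag{6}
$$

*Step 3: distinct directions.* Choose $E\subset E_0$ of positive probability that avoids the null sets above and on which $N$ and $1_{H_{-1}}$ are constant for every family. Let $\phi_0=z_1$ and $\phi_1=z_2$, and let $\phi_2,\dots,\phi_k$ list the crossing parameters of all the families. A crossing parameter $a$ has the line direction $(1,a)$, or $(a,1)$ in an exchanged family. Assign the directions $(0,1)$ and $(1,0)$ to $\phi_0$ and $\phi_1$.

At each $z\in E$ these directions are pairwise nonparallel. To see this, note that

$$
a\mapsto\mu\{z':z_2'-az_1'\le z_2-az_1\}
$$

is continuous. It is at most $\gamma$ when $z\in H_a$ and at least $\gamma$ otherwise, so it equals $\gamma$ at a crossing parameter. Two families of the same type with different levels therefore share no crossing parameter. Every remaining coincidence of directions would require a parameter in $\{-1,0,1\}$, and these values are dyadic.

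*Step 4: pair densities.* We claim that each pair $(\phi_i,\phi_j)$, $i\ne j$, has a density under the restriction of $\mu$ to $E$. By Step 3 and inner regularity, it suffices to show that $\mu\{z\in E:(\phi_i,\phi_j)\in C\}=0$ whenever $C$ is a compact Lebesgue null set of pairs with nonparallel directions.

Let $h=2^{-r}$. The number of dyadic squares $I\times I'$ of side $h$ that meet $C$ is $o(h^{-2})$. For large $r$, the two directions are uniformly nonparallel on these squares. If $(\phi_i,\phi_j)(z)\in C$, then for all large $r$ the point $z$ belongs to

$$
\bigcup_{(I\times I')\cap C\ne\emptyset}W_I\cap W'_{I'} .
$$

Here $W$ and $W'$ refer to the two families concerned. For a coordinate function $z_l$, we use the strip $\{z_l\in I\}$ in place of $W_I$.

By (3) and (4), this union is covered by a set of probability at most $3\tau(R)$ together with $o(h^{-2})$ parallelograms, each of area $O(h^2)$ for fixed $R$. The total area of the parallelograms tends to zero, and so does their probability. Fatou's lemma bounds the probability in question by $3\tau(R)$. Letting $R\to\infty$ proves the claim.

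Now apply Lemma A.1 on $E$. The resulting $f$ has integral zero. By (6), it has integral zero over $H_a$ for all dyadic $a$ in every family. By (5), the same holds for all $a$. Hence $f$ is hidden. ∎

We can now prove the two parts of the theorem.

(i) The conclusion of Lemma A.2 also holds for $p=1$, because $\mathcal H_d(\mu)$ then generates a finite partition up to null sets. So $d^*(\mu)=\infty$ for $p\le2$.

To construct $\psi$ we use the extreme point argument of Lindenstrauss (1966). For a Borel set $E$, the hidden functions with $|f|\le1_E$ form a nonempty, convex, weak-star compact subset of $L^\infty(\mu)$. Let $f$ be an extreme point. Suppose that $E\cap\{|f|<1-\delta\}$ had positive probability for some $\delta>0$. We could then add and subtract a small nonzero hidden function carried by this set, contradicting extremality. Hence $|f|=1_E$ almost everywhere.

The sign of $f$ splits $E$ into two parts. Each part has half of $\mu(E)$, and half of $\mu(E\cap H)$ for every $H\in\mathcal H_d(\mu)$. Split $\mathbb R^p$ in this way, then split both parts, and continue. Use the successive choices as the binary digits of a variable $\omega(X)$. This variable is uniform on $[0,1]$ and is independent of each event $\{X\in H\}$, $H\in\mathcal H_d(\mu)$. Let $\psi(X)$ be a Borel function of $\omega(X)$ with distribution $\nu$. Theorem 1(i) gives $\mathcal B_d(X,\psi(X))=0$.

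(ii) After a translation, we can find $0<r_1<r_2$ with two properties. First, $\rho$ is bounded away from zero on $\{\|x\|\le r_2\}$. Second, no $H_{s,u}$ with $\|s\|=1$ and $r_1<|u|<r_2$ belongs to $\mathcal H_d(\mu)$.

In the positive case, choose $r_1$ with $\mu(\|x\|>r_1)<2^{-d}$, and any $r_2>r_1$. In the symmetric case, put the center at the origin. Choose $r_2$ so small that the first property holds and $\mu(|s^Tx|\le r_2)<2^{-d}$ for all $s\in S_p$. Then $0<|\mu(H_{s,u})-1/2|<2^{-d}$ whenever $0<|u|<r_2$, so any $r_1\in(0,r_2)$ will do.

Let $G\ne0$ be a smooth odd function supported in $\{r_1<|u|<r_2\}$, and let $g=G'$. Define $h$ on $\mathbb R^p$ through its Fourier transform, $\hat h(\xi)=\hat g(\|\xi\|)$. Since $\hat g$ is even and entire, $\hat h$ extends to an entire function on $\mathbb C^p$. The inequality $|\operatorname{Im}(\sum_i\xi_i^2)^{1/2}|\le\|\operatorname{Im}\xi\|$ gives $|\hat h(\xi)|\le C\exp(r_2\|\operatorname{Im}\xi\|)$. By the Paley–Wiener–Schwartz theorem, $h$ is supported in $\{\|x\|\le r_2\}$. It is real and smooth because $\hat h$ is real, even and rapidly decreasing on $\mathbb R^p$.

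Every one-dimensional projection of $h$ equals $g$, so $\int_{H_{s,u}}h\,dx=G(u)$ for $s\in S_p$. Therefore $h/\rho$, extended by zero outside the ball, is a nonzero hidden function. ∎

### A.3 Proof of Theorem 3

We begin with a version of the support theorem of Strichartz (1982); see also Boman and Quinto (1987). We include a proof by the moment method.

**Lemma A.3.** *Let $\lambda$ be a regular distribution with compact support in $\mathbb R^k$, $k\ge2$. For $0<\eta<1/2$, let*

$$
\mathcal W=\{(s,u):s\ne0,\ |\lambda(H_{s,u})-1/2|<\eta\}.
$$

*Suppose that, for some $(s,u)\in\mathcal W$, the boundary of $H_{s,u}$ misses the support of $\lambda$. If $h\in L^1(\lambda)$ and $\int_{H_{s,u}}h\,d\lambda$ is constant on $\mathcal W$, then $h=0$.*

*Proof.* By regularity, $\mathcal W$ is open and each section $\mathcal W_s=\{u:(s,u)\in\mathcal W\}$ is a nonempty open interval. Let $K$ be the support of the signed measure $h\lambda$. Call $s\in S_k$ *good* if the hyperplane $\{s^Tx=u\}$ misses $K$ for some $u\in\mathcal W_s$.

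We first show that if $s$ is good, then the whole slab $\{s^Tx\in\mathcal W_s\}$ misses $K$. Let $\chi$ be smooth with compact support in $\mathcal W_s$. For all $\tilde s\in\mathbb R^k$ near $s$, this support lies in $\mathcal W_{\tilde s}$, and the hypothesis gives $\int\chi(\tilde s^Tx)h\,d\lambda=0$. Differentiating in $\tilde s$ yields

$$
\int x^\beta\chi^{(|\beta|)}(s^Tx)\,h\,d\lambda=0
$$

for every multi-index $\beta$. Thus, on $\mathcal W_s$, the image of $x^\beta h\lambda$ under $x\mapsto s^Tx$ has a polynomial density. This polynomial vanishes near $u$, so it is zero. All moments of the compactly supported measure $\chi(s^Tx)h\lambda$ therefore vanish, and the measure is zero. This proves the assertion about the slab.

The set of good vectors is nonempty by assumption. It is open because $K$ is compact and $\mathcal W$ is open. It is also closed. Indeed, let good vectors $s_n$ converge to $s$, and suppose that $s^Tx\in\mathcal W_s$. Then $s_n^Tx\in\mathcal W_{s_n}$ for large $n$, so $x\notin K$. Since $S_k$ is connected, every $s$ is good.

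For any $x$, the function $s\mapsto\lambda(H_{s,s^Tx})-1/2$ is odd and continuous on $S_k$, so it has a zero. Hence $x$ lies in one of the slabs, and $K$ is empty. ∎

For a half-space $H_*$, let $\Delta(\mu,H_*)$ be the $L^1(\mu)$ distance from $1_{H_*}$ to the linear span of $\{1_H:H\in\mathcal H_1(\mu)\}$. This span contains the constants, because the indicators of opposite halving half-spaces sum to one almost everywhere.

We now construct a small perturbation that makes $\Delta$ small. Let $p\geq3$, and write $x=(x',x_p)$ with $x'\in\mathbb R^{p-1}$. Fix $0<\epsilon<1/2$ and an irrational $w\in(0,1)$. Let $\sigma=-1$ on $[0,w)$ and $\sigma=1$ on $[w,1)$. Take independent variables $Z\sim\mu_0$, $T$ uniform on $[0,1)$, and $J\sim\operatorname{Bernoulli}(\epsilon)$. Let $\mu_R$ be the distribution of

$$
X_R=Z+J\{RT\,e_1+R^2\sigma(T)\,e_2+R^3e_p\},\tag{7}
$$

where $e_1,\dots,e_p$ is the standard basis.

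**Lemma A.4.** *Let $\mu_0$ have a compactly supported density, and put $\eta=\epsilon/(2-2\epsilon)$. Suppose that, for some $u_0$, the hyperplane $\{x_2=u_0\}$ misses the support of $\mu_0$ and $|\mu_0(x_2\le u_0)-1/2|<\eta$. Then, for every half-space $H_*$ whose boundary is parallel to $e_p$,*

$$
\limsup_{R\to\infty}\Delta(\mu_R,H_*)\le\epsilon .
$$

*Proof.* Let $\lambda$ be the distribution of $Z'$ on $\mathbb R^{p-1}$. It satisfies the assumptions of Lemma A.3, and we use the set $\mathcal W$ defined there. For $(s,u)\in\mathcal W$, define $v=v(s,u)$ by

$$
(1-\epsilon)\lambda(H_{s,u})+\epsilon v=1/2.\tag{8}
$$

By the choice of $\eta$, the number $v$ ranges over $(0,1)$ as $u$ ranges over $\mathcal W_s$.

Suppose that $s_1>0$ and $s_2\ne0$. Let $\Gamma$ be the arc $[0,v)$ if $s_2>0$, and the arc $[w,w+v)$ modulo one if $s_2<0$. By (8), the event

$$
A_{s,u}=\{J=0,\ s^TZ'\le u\}\cup\{J=1,\ T\in\Gamma\}
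$$

has probability $1/2$.

*Step 1: these events are limits of halving half-spaces.* Let $\theta\in[0,1)$ be the final endpoint of $\Gamma$, and set

$$
b_R=R^{-3}\{Rs_1\theta+R^2s_2\sigma(\theta)\},\qquad \tilde H_R=\{x:s^Tx'-b_Rx_p\le u\}.
$$

Since $b_R\to0$, on $\{J=0\}$ the indicator of $\{X_R\in\tilde H_R\}$ converges almost surely to that of $\{s^TZ'\le u\}$. On $\{J=1\}$,

$$
s^TX_R'-b_RX_{R,p}=R^2s_2\{\sigma(T)-\sigma(\theta)\}+Rs_1(T-\theta)+O(1).
$$

Order $[0,1)$ in the usual way if $s_2>0$, and with $[w,1)$ placed before $[0,w)$ if $s_2<0$. The right side tends to $-\infty$ when $T$ precedes $\theta$, and to $+\infty$ when $T$ follows $\theta$. The points that precede $\theta$ are exactly those of $\Gamma$.

Hence $\Pr(A_{s,u}\triangle\{X_R\in\tilde H_R\})\to0$, and in particular $\mu_R(\tilde H_R)\to1/2$. Translate $\tilde H_R$ to a half-space $H_R\in\mathcal H_1(\mu_R)$. This changes it by a set of probability $|\mu_R(\tilde H_R)-1/2|$. Therefore

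$$
\Pr(A_{s,u}\triangle\{X_R\in H_R\})\to0.\tag{9}
$$

*Step 2: the span of these events.* Let $\mathcal M$ be the Hilbert space of square-integrable variables of the form

$$
F=(1-J)f_0(Z')+Jf_1(T).
$$

We claim that the constants and the indicators of the $A_{s,u}$ span a dense subspace of $\mathcal M$. Suppose that $F$ is orthogonal to all of them. Then $E(F)=0$ and

$$
(1-\epsilon)\int_{H_{s,u}}f_0\,d\lambda+\epsilon\int_\Gamma f_1(t)\,dt=0.\tag{10}
$$

Extend $f_1$ with period one. Given $v\in(0,1)$, choose $u$ with $v(e_1,u)=v$. Apply (10) with $s=e_1+\delta e_2$ and with $s=e_1-\delta e_2$, and let $\delta\downarrow0$. The first terms have the same limit, so

$$
\int_0^vf_1(t)\,dt=\int_w^{w+v}f_1(t)\,dt\qquad(0<v<1).
$$

Thus $f_1(t+w)=f_1(t)$ almost everywhere. Because $w$ is irrational, all nonconstant Fourier coefficients of $f_1$ vanish, and $f_1$ equals a constant $c$.

Now (8), (10) and $E(F)=0$ give

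$$
(1-\epsilon)\int_{H_{s,u}}(f_0-c)\,d\lambda=-\frac c2,\qquad(1-\epsilon)\int(f_0-c)\,d\lambda=-c.
$$

The first identity has been obtained for $s_1>0$ and $s_2\ne0$. By the second, it also holds for the opposite half-spaces. By continuity, it holds on all of $\mathcal W$. Lemma A.3 gives $f_0=c$, and then the second identity gives $c=0$. So $F=0$, as claimed.

*Step 3: approximation.* The indicator $1_{H_*}(x)$ depends only on $x'$, so $(1-J)1_{H_*}(Z)\in\mathcal M$. Given $\delta>0$, Step 2 approximates this variable within $\delta$ in $L^1$ by a finite combination of a constant and indicators of events $A_{s,u}$. The combination does not depend on $R$. By (9), replacing each event by the corresponding $\{X_R\in H_R\}$ adds an error that tends to zero. Finally, $(1-J)1_{H_*}(Z)$ and $1_{H_*}(X_R)$ differ only on $\{J=1\}$. Hence $\limsup_R\Delta(\mu_R,H_*)\le\epsilon+\delta$. ∎

The rest is a category argument, in the manner of Kahane's (1975) proof of the Kolmogorov superposition theorem. We identify distributions with their densities and use two observations.

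First, $d^*(\rho)=1$ if and only if $\Delta(\rho,H_*)=0$ for every half-space $H_*$ with rational coefficients. If these distances vanish, a hidden function has integral zero over all rational half-spaces, hence over all half-spaces. It is then zero by the Cramér–Wold theorem. If one of the distances is positive, the Hahn–Banach theorem gives a nonzero hidden function.

Second, each set

$$
\mathcal O(H_*,\delta)=\{\rho:\Delta(\rho,H_*)<\delta\}
$$

is open in the $L^1$ distance. Indeed, a half-space that halves $\rho$ can be translated to halve $\tilde\rho$, and the translation changes it by a set of $\tilde\rho$-probability at most $\|\rho-\tilde\rho\|_1$. Apply this to each term of a finite approximating combination.

The densities with $d^*=1$ are thus the intersection of countably many open sets $\mathcal O(H_*,1/j)$.

(i) By Baire's theorem, it suffices to show that each $\mathcal O(H_*,\delta)$ is dense in $\mathcal P(D)$. If $\partial H_*$ misses $D$, then $1_{H_*}$ is constant on $D$ and there is nothing to prove. Otherwise, take a density supported in a compact convex set $K\subset D$. Such densities are dense in $\mathcal P(D)$.

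The set $\partial H_*\cap D$ is nonempty and open in $\partial H_*$, so it is not compact and contains a point outside $K$. Choose affine coordinates in which this point is the origin and $K\subset\{x_p>0\}$. If $\partial H_*=\{x_p=0\}$, the chosen density already has $\Delta=0$, so suppose not. The map

$$
\Phi(x)=(x'/x_p,\ 1/x_p)
$$

is a smooth involution of $\{x_p>0\}$. Within that set, it carries $\{s'^Tx'+s_px_p\le u\}$ to $\{s'^Tx'-ux_p\le-s_p\}$. It therefore preserves halving half-spaces, the distance $\Delta$, and $L^1$ distances between densities. Since $0\in\partial H_*$, it carries $H_*$ to a half-space whose boundary is parallel to $e_p$.

Transport the chosen density by $\Phi$, and let $u_0$ be a median of the second coordinate. Delete a thin slab around $\{x_2=u_0\}$ and rescale each side to probability $1/2$. This is an arbitrarily small change in $L^1$. The resulting $\mu_0$ satisfies the assumptions of Lemma A.4 for every $\epsilon$.

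Take $\epsilon<\min(\delta,1/2)$ and $R$ large. Then $\mu_R$ is within $L^1$ distance $2\epsilon$ of $\mu_0$, and it has $\Delta<\delta$ for the transformed half-space. The displaced mass in (7) has $x_p\ge R^3$ and $\|x'\|=O(R^2)$. So $\Phi$ sends it to within $O(1/R)$ of the origin, which lies in the open set $D$. Transporting $\mu_R$ back by $\Phi$ gives a member of $\mathcal O(H_*,\delta)\cap\mathcal P(D)$, and for a thin slab and small $\epsilon$ it is as close as we wish to the chosen density.

(ii) After a translation, the given density is halved by $\Pi=\{x_2=0\}$. Let $\mathcal E$ be the set of $C^\infty$ densities that are halved by $\Pi$ and that, together with all their derivatives, vanish on $\Pi$ and tend to zero at infinity. Give $\mathcal E$ the topology of convergence in $L^1$ and uniform convergence of each derivative. It is completely metrizable, and the given density is in its $L^1$ closure.

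Let $\mathcal E_c$ consist of the members with compact support disjoint from $\Pi$. This subset is dense in $\mathcal E$. To see this, note that by Taylor's theorem every derivative of $\rho\in\mathcal E$ is $O(|x_2|^j)$ for every $j$, uniformly in $x$. Smooth cutoffs near $\Pi$ and near infinity, followed by a rescaling of the two sides, therefore approximate $\rho$ in $\mathcal E$.

We show that each $\mathcal O(H_*,\delta)\cap\mathcal E$ is dense in $\mathcal E$. Since $p\ge3$, an orthogonal change of coordinates that fixes $e_2$ makes $e_p$ parallel to $\partial H_*$. Given $\rho\in\mathcal E_c$ and a small $\epsilon<\delta$, rescale the two sides of $\rho$ to obtain a density $\rho_0$ whose distribution $\mu_0$ satisfies

$$
(1-\epsilon)\mu_0(x_2\le0)+\epsilon w=1/2.\tag{11}
$$

Because $0<w<1$, Lemma A.4 applies with $u_0=0$. The density of $\mu_R$ is $(1-\epsilon)\rho_0$ plus $\epsilon$ times a mixture of translates of $\rho_0$. For large $R$, its support misses $\Pi$ and it is halved by $\Pi$, by (11). It then belongs to $\mathcal E_c\cap\mathcal O(H_*,\delta)$. As $\epsilon\to0$, it converges to $\rho$ in $\mathcal E$, uniformly in $R$. This proves density.

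For each compact set $C$ disjoint from $\Pi$, the members of $\mathcal E$ that are positive on $C$ also form an open dense set. Density follows by mixing with the density proportional to $\exp(-\|x\|^2-x_2^{-2})$. Countably many such sets $C$ cover the complement of $\Pi$. By Baire's theorem, the members of $\mathcal E$ that have $d^*=1$ and are positive outside $\Pi$ are dense in $\mathcal E$. ∎

### A.4 Proof of Theorem 4

(i) The caps of probability $\gamma$ are the sets $\{x\in S_p:s^Tx\ge u\}$, $s\in S_p$, for a single $u\in(-1,1)$. Since $\gamma\ne1/2$, we have $u\ne0$.

We use the following consequence of the Funk–Hecke formula (Ungar, 1954; Schneider, 1970; see also Bilyk et al., 2023, Lemma 7). Integration over these caps, viewed as an operator on $L^2(\mu)$, multiplies constants by $\gamma$. For $N\geq0$, it multiplies spherical harmonics of degree $N+1$ by a nonzero multiple of the Gegenbauer polynomial $C_N^{p/2}(u)$. So it suffices to show that $u$ is not a zero of any $C_N^{p/2}$.

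The monic multiple of $C_N^{p/2}$ is

$$
\sum_{k=0}^{\lfloor N/2\rfloor}(-1)^k\binom N{2k}\Big(\prod_{j=1}^k\frac{2j-1}{p+2N-2j}\Big)u^{N-2k}.\tag{12}
$$

It has rational coefficients, and all its zeros lie in $(-1,1)$ because it is an orthogonal polynomial. Suppose that $u$ is a zero.

*Even dimension.* Let $p=2l+2$ with $l\ge1$, and write $u=\cos\theta$ with $0<\theta<\pi$. Then

$$
\gamma=\frac{\int_0^\theta\sin^{2l}\phi\,d\phi}{\int_0^\pi\sin^{2l}\phi\,d\phi}.
$$

Repeated integration by parts gives

$$
\theta-\pi\gamma=\cos\theta\sum_{j=1}^lc_j\sin^{2j-1}\theta
$$

with positive rational $c_j$. The right side is a nonzero algebraic number, say $b$. But $e^{ib}=e^{i\theta}e^{-i\pi\gamma}$ is also algebraic. This contradicts the Hermite–Lindemann theorem, by which $e^z$ is transcendental for every nonzero algebraic $z$.

*Odd dimension.* Let $p=2l+1$ and $y=(1-u)/2$. The variable $(1-s^TX)/2$ has the $\operatorname{Beta}(l,l)$ distribution, so

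$$
\gamma=\sum_{j=l}^{2l-1}\binom{2l-1}jy^j(1-y)^{2l-1-j}.\tag{13}
$$

Every algebraic conjugate of $u$ is a zero of (12), so it lies in $(-1,1)$. It also satisfies (13), because $\gamma$ is rational. The right side of (13) is strictly decreasing in $u$ on $(-1,1)$. Hence $u$ has no other conjugate, and $u$ is rational.

The last step is a divisibility argument, related to the results of Render (2013) on rational zeros. All coefficients of (12) have odd denominators. The lowest-order coefficient also has an odd numerator, since its binomial factor is $1$ for even $N$ and $N$ for odd $N$. If $u$ had an even denominator in lowest terms, the leading term would have strictly smaller 2-adic valuation than every other term. If $u$ had an even numerator, the same would be true of the lowest-order term. In either case the sum could not vanish. So $u$ is a ratio of odd integers. Then $y$ has an odd denominator, and by (13) so does $\gamma$. This is a contradiction.

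(ii) For $p\ge3$, part (i) with $\gamma=1/4$ gives $d^*\le2$. The even function $x_1^2-1/p$ is hidden at depth one, so $d^*=2$. For $p=2$, the function $\cos(2^d\theta)$ of the polar angle has integral zero over every arc of length $2\pi k/2^d$. It is therefore hidden at depth $d$. ∎

For the example after Theorem 4, take $p=7$ and $N=2$. Then (12) is $u^2-1/9$, and at $u=1/3$ formula (13) gives $\gamma=17/81$.

### A.5 Proof of Theorem 5

Put $L=(2^d-1)^2$.

(i) Under independence, $E(\zeta^m_{n,d})=L$. By Markov's inequality, the critical value is at most $L/\alpha$. Under any joint distribution, a squared sample mean of $n$ independent signs differs from the squared expectation by at most $2n^{-1/2}$ in $L^1$. Adding the error from sampling the directions gives

$$
E\big|\zeta^m_{n,d}/(nL)-\mathcal B_d(X,Y)\big|\le2n^{-1/2}+m^{-1/2}.
$$

Under dependence, $\mathcal B_d(X,Y)>0$ by Theorem 1(ii). So $\zeta^m_{n,d}\to\infty$ in probability.

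(ii) Use the distributions $P_\eta$ in (1), including $P_0=\mu\otimes\nu$. Regard

$$
\Xi_i:(s,t)\mapsto(\dot A^s_{\mathbf a,i}\dot B^t_{\mathbf b,i})_{\mathbf a,\mathbf b\ne\mathbf 0}
$$

as a random element of the separable Hilbert space $L^2(S_p\times S_q;\mathbb R^L)$. It has squared norm $L$, and it has mean zero under every $P_\eta$.

Given the data, $\zeta^m_{n,d}$ is an average of $m$ independent variables with mean $\zeta_n=\|n^{-1/2}\sum_i\Xi_i\|^2$. A sum of $n$ independent symmetric signs has fourth moment at most $3n^2$, so

$$
E(\zeta^m_{n,d}-\zeta_n)^2\le3L^2/m.
$$

By the central limit theorem in Hilbert space, $\zeta^m_{n,d}$ converges in distribution under $P_\eta$ to $\|G_\eta\|^2$. Here $G_\eta$ is centered Gaussian with the covariance of $\Xi_1$.

This limit is a nondegenerate, positively weighted sum of independent $\chi^2_1$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. The critical values therefore converge to the $1-\alpha$ quantile $c_\alpha$ of $\|G_0\|^2$, and the power converges to $\Pr(\|G_\eta\|^2>c_\alpha)$.

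Since $P_\eta=(1-\eta)P_0+\eta P_1$, the element $G_\eta$ has the distribution of $\sqrt{1-\eta}\,G_0+\sqrt\eta\,G_1$, with $G_0$ and $G_1$ independent. So the limiting power tends to $\alpha$ as $\eta\to0$. Any sufficiently small fixed $\eta>0$ proves the claim. ∎
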